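\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\top}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ts}{\theta^*}
\newcommand{\zh}{\hat z}
\newcommand{\sh}{\hat s}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Almost Sure Convergence of Unregularized Online BFGS:\\
A Fixed Batch Size Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we prove that the online BFGS (oBFGS) algorithm of \cite{SYG07}
finds the exact minimizer of a stochastic objective without any safeguard on
its curvature matrix, provided that the batch size exceeds a finite threshold.
Earlier convergence theorems regularize, damp or truncate the matrix, or else
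let the batch size grow without bound.

We consider smooth, strongly convex losses whose stochastic gradients give no
mass to any hyperplane. For \textit{every} such problem, in every dimension,
and for every sufficiently large \textit{fixed} batch size, almost every bounded
run converges to the minimizer. With step sizes $c/t$ and $c$ large, the squared
error is $o(t^{-\lambda})$ for all $\lambda<1$. The run is bounded with
probability one if the noise is uniformly nondegenerate, and in general with
probability at least $1-C\sum_t\eta_t^2$, where $\eta_t$ is the step size.
In dimension at most three, \textit{every} batch size works if the noise has a
density that is bounded below near zero.

The restrictions on batch size and dimension are both necessary. In each
dimension $d\ge4$, we give a family of well-conditioned problems, with noise of
everywhere positive density, whose critical batch size agrees with our upper
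bound up to a factor depending only on $d$.
\end{abstract}

\section{Introduction}

\subsection{Problem Statement}

In this paper, the task is to minimize an expected loss
$F(\theta)=E f(\theta,\xi)$ over $\theta\in\R^d$, given independent samples
$\xi_t$ of $\xi$. The \textbf{online BFGS (oBFGS)} algorithm of Schraudolph, Yu
and G\"unter \cite{SYG07}, with its optional tuning parameters switched off, is
\begin{gather}
g_t=\nabla f(\theta_t,\xi_{t+1}),\qquad s_t=-\eta_tH_tg_t,\qquad
\theta_{t+1}=\theta_t+s_t,\label{eq:theta}\\
y_t=\nabla f(\theta_{t+1},\xi_{t+1})-g_t,\qquad
H_{t+1}=P_tH_tP_t\T+\frac{s_ts_t\T}{s_t\T y_t},\qquad
P_t=I-\frac{s_ty_t\T}{s_t\T y_t}.\label{eq:H}
\end{gather}
It starts at a time $t_0\ge1$ from a deterministic pair $\theta_{t_0}$,
$H_{t_0}\succ0$. Since $t_0$ is arbitrary, the choice $\eta_t=c/t$ includes the
customary shifted schedules. Using \textit{batch size} $b$ means replacing
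$f(\cdot,\xi)$ by the average of $b$ independent copies. We write $E_t$ for
expectation given the samples up to time $t$, $|\cdot|$ for the Euclidean norm,
and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms.

Our aim is to decide whether this algorithm, with no modification and a fixed
batch size, can be guaranteed to converge to the minimizer $\ts$ of $F$.

\subsection{Overview of the BFGS Method}

The matrix $B_t=H_t^{-1}$ estimates the Hessian. It obeys the standard
identities \cite[Ch.~6]{NW06}
\begin{equation}\label{eq:B}
B_{t+1}=B_t-\frac{g_tg_t\T}{g_t\T H_tg_t}+\frac{y_ty_t\T}{s_t\T y_t},\qquad
\det B_{t+1}=\frac{s_t\T y_t}{s_t\T B_ts_t}\det B_t .
\end{equation}
For exact gradients and a line search, Powell \cite{Powell76} proved convergence
on convex functions by tracking the trace and the determinant. Byrd and Nocedal
\cite{BN89} merged the two into the potential
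\[
\psi(B)=\tr B-\log\det B>0 ,
\]
and deduced that a fixed fraction of the steps are well aligned with $-g_t$.
This is not enough for oBFGS. Near $\ts$ the vector $g_t$ is mostly noise, so a
step can be well aligned with $-g_t$ and yet be orthogonal to
$\nabla F(\theta_t)$.

\subsection{Introduction to the Two Time Scales of oBFGS}

The update \eqref{eq:H} does not change when $s_t$ and $y_t$ are scaled by the
same factor. Thus $\theta_t$ moves by an amount of order $\eta_t$ per iteration,
while $H_t$ moves by an amount of order one. We call these the slow and the fast
variable. The fast variable does not converge in general, and it can cause two
kinds of trouble. Large eigenvalues of $H_t$ amplify the noise, and small
eigenvalues can halt progress. We use one Lyapunov function for each.

\subsection{Literature Review}

Sunehag et al.\ \cite{STVS09} proved almost sure convergence for recursions of
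the form \eqref{eq:theta} when the spectrum of $H_t$ stays in a fixed compact
subset of $(0,\infty)$. They point out in their Remark 4.1 that, to guarantee
the lower bound for oBFGS, one would add a multiple of the identity to $H_t$.
The RES algorithm of Mokhtari and Ribeiro \cite{MR14} does this, and also
regularizes the update of $B_t$. In \cite{MR15}, the same authors identify
nearly singular Hessian estimates as the obstacle to analyzing oBFGS, and prove
convergence for the limited-memory variant instead.

Later methods use limited memory \cite{BHNS16}, damping \cite{WMGL17}, growing
batches \cite{ZGG17}, or a different update \cite{CET25}. The closest in
technique are \cite{Curtis16,XBN20}, which apply the Byrd--Nocedal argument with
inexact gradients. The algorithm in \cite{Curtis16} modifies the curvature
pairs. The one in \cite{XBN20} uses a line search and lengthened differences,
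and reaches a neighborhood of $\ts$ when the errors are bounded. None of these
papers proves convergence of \eqref{eq:theta}--\eqref{eq:H} to $\ts$ with a
fixed batch size.

We also use some tools from stochastic approximation. Weighted sums of slow and
fast Lyapunov functions are standard for singularly perturbed systems
\cite{SK84}. They are combined with the Robbins--Siegmund theorem for two
time-scale recursions in \cite{V26}, and we use this technique in
Lemma~\ref{lem:lock}. Almost sure rates are obtained by multiplying a Lyapunov
function by a power of $t$ in \cite{LY22,KV24}. Here the multiplier is random.

\section{Overview of the Paper}

\subsection{Contributions of the Paper}

\begin{itemize}
\item We show that nondegenerate noise keeps $H_t$ from growing. As a result,
boundedness of the iterations can be proved without an eigenvalue safeguard
(Theorem~\ref{thm:stab}).
\item We give a criterion for convergence to the \textit{exact} minimizer, with
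a nearly optimal rate (Theorem~\ref{thm:crit}). It involves only the law of the
data, and not the matrices that the algorithm produces.
\item We show that every problem in our class meets the criterion once the batch
size exceeds a finite threshold (Theorem~\ref{thm:batch}). This is the main
result.
\item For noise with a positive continuous density, we show that no threshold is
needed when $d\le3$ (Theorem~\ref{thm:low}), and that one is needed in every
higher dimension (Theorem~\ref{thm:sharp}).
\end{itemize}

\subsection{Organization of the Paper}

Section~\ref{sec:prelim} collects the probabilistic tools and the assumptions,
and proves two one-step inequalities for the fast variable.
Section~\ref{sec:main} first states all the main theorems and then proves them.

\section{Preliminaries}\label{sec:prelim}

\subsection{Convergence Theorems for Stochastic Processes}

\begin{theorem}[Robbins--Siegmund \cite{RS71}]\label{thm:RS}
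Let $z_t,a_t,b_t,c_t$ be nonnegative adapted processes with
$E_tz_{t+1}\le(1+a_t)z_t+b_t-c_t$. Almost surely on the event
$\{\sum_t(a_t+b_t)<\infty\}$, the sequence $z_t$ has a finite limit and
$\sum_tc_t<\infty$.
\end{theorem}

Three further standard facts are used.
\begin{itemize}
\item[(M1)] If $a_t=0$ and $b_t$ is deterministic in Theorem~\ref{thm:RS}, then
for each $r>0$, both $rP(\sup_{t\ge N}z_t\ge r)$ and $E\sum_{t\ge N}c_t$ are at
most $Ez_N+\sum_{t\ge N}b_t$.
\item[(M2)] If $X_t$ is known at time $t+1$ and $E_tX_t=0$, then
$t^{-1}\sum_{j\le t}X_j\to0$ almost surely on the event
$\{\sum_tt^{-2}E_tX_t^2<\infty\}$ \cite[Thm.~2.18]{HH80}.
\item[(M3)] For such $X_t$ and $1\le p\le2$, the inequalities of Chow
\cite{Chow60} and von Bahr--Esseen \cite{BE65} give, with an absolute constant
$C$,
\[
P\Big(\sup_{t\ge N}\frac1t\Big|\sum_{j=N}^tX_j\Big|\ge r\Big)
\le Cr^{-p}\sum_{j\ge N}j^{-p}E|X_j|^p .
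\]
\end{itemize}

\subsection{Assumptions on the Problem}

Write $g(\theta)$ for the random vector $\nabla f(\theta,\xi)$. The following
three assumptions are in force throughout.
\begin{itemize}
\item[(F)] Each $f(\cdot,\xi)$ is $C^2$ and
$mI\preceq\nabla^2f\preceq LI$, where $m>0$. Moreover, $E|f(0,\xi)|$ and
$E|g(0)|^2$ are finite.
\item[(S)] The step sizes are deterministic, positive and nonincreasing, with
$\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$.
\item[(N1)] For each $\theta$, the law of $g(\theta)$ gives no mass to any
affine hyperplane.
\end{itemize}
By (F), $E|g(\theta)|^2\le C(1+|\theta|^2)$. By (N1), $g_t\ne0$ almost surely,
so the algorithm is well defined. At times we add a uniform version of (N1).
\begin{itemize}
\item[(N2)] $P\{|v\T g(\theta)-x|\le r(1+|\theta|)\}\to0$ as $r\to0$, uniformly
over $\theta\in\R^d$, unit vectors $v$, and $x\in\R$.
\end{itemize}
All of these assumptions are preserved by batching. (For (N1) and (N2),
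condition on all samples but one.) They are also preserved by invertible linear
changes of variables $\theta=S\tilde\theta$. So is the algorithm, with
$H=S\tilde HS\T$.

For example, suppose that the features are bounded and have a density. Then
$\ell_2$-regularized logistic regression satisfies (F) and (N1), because
$v\T g(\theta)$ is a nonconstant analytic function of the features for each
label. Ridge regression in a linear model also satisfies (N2), if the label
noise is independent of the features and has a density and finite variance.
Indeed, up to additive constants, the variables $v\T g(\theta)/(1+|\theta|)$
then lie in a compact family of nonconstant polynomials of the data.

For $0<R\le\infty$, define
\[
\omega_R(r)=\sup_{|\theta|\le R,\ |v|=1}P\{|v\T g(\theta)|\le r|g(\theta)|\},
\]
and call $R$ \textit{admissible} if $\omega_R(r)\to0$ as $r\to0$. Every finite
$R$ is admissible. Otherwise, a convergent subsequence and the reverse Fatou
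lemma would give a pair with $P\{v\T g(\theta)=0\}>0$. Under (N2), $R=\infty$ is
admissible as well, since $P\{|g(\theta)|>r^{-1/2}(1+|\theta|)\}\le Cr$.

\subsection{Stability of the Fast Variable}

The first lemma controls the large eigenvalues of $H_t$. Put
$D_t=\det(I+H_t)$, so that $D_t\ge1+\|H_t\|$.

\begin{lemma}\label{lem:D}
With $K=(1+1/m)^d(1+L/m)^{2d}$, we have
\begin{equation}\label{eq:D1}
D_{t+1}\le KD_t\min\{1,\ |g_t|/|H_tg_t|\}.
\end{equation}
For each admissible $R$ and each $p\ge1$ there is a constant $C_{p,R}$, which
does not depend on the step sizes or the initial condition, such that
\begin{equation}\label{eq:D2}
E_tD_{t+1}^p\le\tfrac12D_t^p+C_{p,R}\quad\text{whenever }|\theta_t|\le R .
\end{equation}
\end{lemma}

\begin{proof}
Drop the index $t$, and let $\sh=s/|s|$, $\Pi=I-\sh\sh\T$ and $X=\Pi H\Pi$.
Since $Ps=0$, we have $PHP\T=PXP\T$. Also $\|P\|\le1+L/m$ and
$ss\T/s\T y\preceq I/m$. Hence
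\[
D_{t+1}\le(1+1/m)^d\det(I+X^{1/2}P\T PX^{1/2})\le K\det(I+X).
\]
The last determinant is that of the compression of $I+H$ to $\sh^\perp$. By
Cramer's rule it equals $D_t\,\sh\T(I+H)^{-1}\sh$. The second factor is at most
$1$. It is also at most $|(I+H)^{-1}Hg|/|Hg|\le|g|/|Hg|$. This proves
\eqref{eq:D1}.

If $v$ is a top unit eigenvector of $H$, then $|Hg|\ge\|H\|\,|v\T g|$. So, for
every $r>0$,
\[
E_tD_{t+1}^p\le K^pD_t^p\,[\omega_R(r)+(r\|H\|)^{-p}].
\]
Fix $r$ with $K^p\omega_R(r)\le1/4$. The right side is then at most $D_t^p/2$
once $\|H\|$ exceeds some $h_0$. If $\|H\|\le h_0$, then
$D_{t+1}\le K(1+h_0)^d$.
\end{proof}

The second lemma, a form of the Byrd--Nocedal identity \cite{BN89}, will control
the small eigenvalues. Note that $y_t=A_ts_t$, where
$A_t=\int_0^1\nabla^2f(\theta_t+rs_t,\xi_{t+1})\,dr$. Define
\begin{gather*}
\ell(A)=\|A+A^{-1}-2I\|,\\
Z(H,g)=(Y-1-\log Y)-\log\cos^2\angle(Hg,g),\qquad Y=\frac{|g|^2}{g\T Hg}.
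\end{gather*}
Both $Y-1-\log Y$ and $-\log\cos^2\angle(Hg,g)$ are nonnegative.

\begin{lemma}\label{lem:psi}
$\psi(B_{t+1})-\psi(B_t)\le\ell(A_t)-Z(H_t,g_t)$.
\end{lemma}

\begin{proof}
Let $x=\sh\T A\sh$. Since $\sh\T B\sh=Y\cos^2\angle(Hg,g)$, the identities
\eqref{eq:B} show that the increment of $\psi$ equals
$(|A\sh|^2/x-1-\log x)-Z$. Because $-\log x\le1/x-1$, the term in parentheses is
at most $|(A-I)\sh|^2/x\le\ell(A)$.
\end{proof}

\section{Main Results}\label{sec:main}

\subsection{Main Theorems}

Let $\cB$ denote the event $\{\sup_t|\theta_t|<\infty\}$.

\begin{theorem}\label{thm:stab}
Consider the oBFGS algorithm under (F), (S) and (N1).
\begin{enumerate}
\item Almost surely on $\cB$, we have $\|H_t\|=o(t^\eps)$ for every $\eps>0$,
the sequence $F(\theta_t)$ converges, and
\begin{equation}\label{eq:diss}
\sum_t\eta_t\nabla F(\theta_t)\T H_t\nabla F(\theta_t)<\infty .
\end{equation}
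\item $P(\cB)\ge1-C\sum_t\eta_t^2$, where $C$ depends only on the (batched)
problem and the initial condition.
\item If (N2) also holds, then $P(\cB)=1$.
\end{enumerate}
\end{theorem}

The next three theorems share a conclusion, to which we give a name.

\begin{definition}
oBFGS is \textbf{consistent} for a problem if the following statements hold
almost surely on $\cB$, for every initial condition.
\begin{enumerate}
\item $\theta_t\to\ts$, for any step sizes satisfying (S).
\item $|\theta_t-\ts|^2=o(t^{-\lambda})$ for all $\lambda<1$, if $\eta_t=c/t$
and $c\ge c_0$. Here $c_0$ depends only on the problem.
\end{enumerate}
\end{definition}

For a unit vector $v$, define
\[
\chi(\theta,v)=\frac1{\sin^2\angle(g(\theta),v)}\in[1,\infty],\qquad
\vartheta(\theta)=E\,\ell(\nabla^2f(\theta,\xi)).
\]
Let $\cP$ be the closed set of pairs $(\theta,v)$ such that $|v|=1$ and
$\nabla F(\theta)=|\nabla F(\theta)|\,v$.

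\begin{theorem}\label{thm:crit}
Suppose that, in some linear coordinate system, one of the following holds:
\begin{itemize}
\item[(E1)] $E\chi(\theta,v)=\infty$ for all $(\theta,v)\in\cP$.
\item[(E2)] $E\log\chi(\theta,v)>\vartheta(\theta)$ for all $(\theta,v)\in\cP$.
\end{itemize}
Then oBFGS is consistent.
\end{theorem}

\textbf{Remarks:}
\begin{itemize}
\item Under (N2), consistency means convergence with probability one.
\item The variable $\chi$ ignores both the length and the sign of $g(\theta)$.
So (E2) is not a signal-to-noise condition. Pure noise helps to satisfy it, and
this is why exact convergence is possible without a growing batch.
\end{itemize}

For the main theorem, choose coordinates in which $\nabla^2F(\ts)=I$, and take
$m$ and $L$ in these coordinates. For a single sample, define
\begin{gather*}
\sigma_+^2(\theta)=E|g(\theta)-\nabla F(\theta)|^2,\qquad
\sigma_-(\theta)=\min_{|v|=1}E|v\T(g(\theta)-\nabla F(\theta))|,\\
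\sigma_H^2(\theta)=E\|\nabla^2f(\theta,\xi)-\nabla^2F(\theta)\|_F^2 .
\end{gather*}

\begin{theorem}\label{thm:batch}
For every problem satisfying (F) and (N1), there is a finite $b_0$ such that
oBFGS with any fixed batch size $b\ge b_0$ is consistent. If $F$ is quadratic,
it suffices that
\begin{equation}\label{eq:b0}
b>\frac9m\,\sup_\theta\
\sigma_H^2(\theta)\,\frac{\sigma_+^2(\theta)}{\sigma_-^2(\theta)} .
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:low}
Let $d\le3$. In addition to (F) and (N1), suppose that for each $\theta$ the law
of $g(\theta)$ dominates a positive multiple of Lebesgue measure on some ball
centered at $\nabla F(\theta)$. Then oBFGS is consistent for every batch size.
\end{theorem}

\begin{theorem}\label{thm:sharp}
For each $d\ge4$ there are constants $c_d,C_d>0$ and a family of problems,
indexed by $\sigma\in(0,1]$, with the following properties.
\begin{enumerate}
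\item $F(\theta)=|\theta|^2/2$, (F) holds with $m=1/2$ and $L=3/2$, (N2) holds,
and $g(\theta)$ has a continuous, everywhere positive density.
\item If $b\ge C_d/\sigma^2$, then \eqref{eq:b0} holds, so that $\theta_t\to\ts$
almost surely.
\item If $b\le c_d/\sigma^2$ and $\eta_t=ct^{-\gamma}$, with any $c>0$ and
$\gamma\in(1/2,1]$, then from every initial condition, $\theta_t$ converges to a
point other than $\ts$ with positive probability.
\end{enumerate}
\end{theorem}

\textbf{Remarks:}
\begin{itemize}
\item The bound \eqref{eq:b0} is the curvature variance multiplied by the
anisotropy of the gradient noise. The overall size of the gradient noise does
not appear. By Theorem~\ref{thm:sharp}, the dependence on the anisotropy has the
right order, and $b_0$ cannot be bounded in terms of $d$, $m$ and $L$ alone.
\item Taking $b=1$ and $\sigma$ small shows that Theorem~\ref{thm:low} is false
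in every dimension above three.
\item The constants in Lemma~\ref{lem:D} can be very large. Our results are
therefore compatible with the erratic finite-time behavior reported in
\cite{MR14}.
\end{itemize}

\subsection{Proofs of Main Theorems}

\subsubsection{Proof of Theorem \ref{thm:stab}}

Let $R$ be admissible, and let $\tau_R$ be the first time at which
$|\theta_t|>R$. Iterating \eqref{eq:D2} gives
\begin{equation}\label{eq:mom}
\sup_tE[D_t^p\,1\{t<\tau_R\}]\le D_{t_0}^p+2C_{p,R}.
\end{equation}
Now $\cB$ is the union of the events $\{\tau_R=\infty\}$ over integers $R$. So,
for every $p\ge1$ and every summable deterministic sequence $a_t\ge0$,
\begin{equation}\label{eq:sum}
\sum_ta_tD_t^p<\infty\quad\text{almost surely on }\cB .
\end{equation}
Taking $a_t=t^{-2}$ and $p$ large gives $\|H_t\|=o(t^\eps)$.

Put $V_t=F(\theta_t)-F(\ts)$. By (F),
\begin{equation}\label{eq:taylor}
V_{t+1}\le V_t+\nabla F(\theta_t)\T s_t+\tfrac L2|s_t|^2,
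\end{equation}
and $E_t|g_t|^2\le C(1+V_t)$. Therefore
\begin{equation}\label{eq:V}
E_tV_{t+1}\le V_t-\eta_t\nabla F(\theta_t)\T H_t\nabla F(\theta_t)
+C\eta_t^2D_t^2(1+V_t).
\end{equation}
Theorem~\ref{thm:RS} and \eqref{eq:sum} now give Item 1. Under (N2), we may take
$R=\infty$ in \eqref{eq:mom}, so $\sum\eta_t^2D_t^2<\infty$ almost surely. Then
$V_t$ converges almost surely, and Item 3 follows from strong convexity.

For Item 2, stop the process when $V_t$ first exceeds $V_{t_0}+1$. Until then
$\theta_t$ lies in a fixed ball, so \eqref{eq:mom} applies. Since
$E_t[\nabla F(\theta_t)\T s_t]\le0$, \eqref{eq:taylor} gives
$V_t\le V_{t_0}+M_t+\frac L2\sum_{j<t}|s_j|^2$, where $M$ is the martingale part
of $\sum\nabla F(\theta_j)\T s_j$. For the stopped process, both $\sup_tEM_t^2$
and $E\sum|s_j|^2$ are at most $C\sum\eta_j^2$. The inequalities of Doob and
Markov now bound the probability of ever stopping by $C\sum\eta_j^2$. \qed

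\subsubsection{Proof of Theorem \ref{thm:crit}}

Work in the coordinates of the hypothesis. Let
$v_t=\nabla F(\theta_t)/|\nabla F(\theta_t)|$, or a fixed unit vector if the
gradient vanishes. The main step is to show that $H_t$ is not small along the
\textit{true} gradient for a positive fraction of the time.

\begin{lemma}\label{lem:dens}
For each finite $R$ there are $\eps_R,p_R>0$, independent of the step sizes and
the initial condition, with the following property. Let
$I_t=1\{v_t\T H_tv_t\ge\eps_R\}$. Then, almost surely on
$\{\limsup|\theta_t|<R\}$,
\[
\liminf_{t\to\infty}\frac1t\sum_{j<t}I_j\ge p_R .
\]
\end{lemma}

\begin{proof}
The set $\cP_R=\{(\theta,v)\in\cP:|\theta|\le R\}$ is compact. Every matrix with
spectrum in $[m,L]$ has $\ell(A)\le\bar\ell:=L+1/m$. Hence $\vartheta$ is
continuous by dominated convergence, while $E\log\chi$ is lower semicontinuous
by Fatou's lemma. Under (E2), we can therefore choose $\Delta>0$ such that
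$E\log\chi\ge\vartheta+4\Delta$ on $\cP_R$. Under (E1), take $\Delta=1$. Set
\[
\kappa=\Delta/C_{1,R},\qquad \bar h=2(\bar\ell+2\Delta)/\kappa,\qquad
U_t=\psi(B_t)+\kappa D_t\ge0 .
\]

We claim that there is an integer $k$ such that
\begin{equation}\label{eq:claim}
E\min\{Z(H,g(\theta)),k\}\ge\vartheta(\theta)+3\Delta
\end{equation}
whenever $(\theta,v)\in\cP_R$, $0\prec H\preceq\bar hI$ and $v\T Hv<1/k$.
Suppose not, and choose a violating triple $(\theta_k,v_k,H_k)$ for each $k$.
Along a subsequence these converge to a triple $(\theta,v,H)$ with $H\succeq0$
and $Hv=0$. For almost every $\xi$, the vectors $g(\theta_k)$ are nonzero and
converge to $g=g(\theta)\ne0$. Write $Y_k,Z_k$ for the corresponding values of
$Y,Z$.

If $Hg=0$, then $Y_k\to\infty$, and so $Z_k\to\infty$. If $Hg\ne0$, then
$Hg\perp v$, so that $\cos^2\angle(Hg,g)\le1/\chi(\theta,v)$. Moreover
$g\T Hg\le\bar h|g|^2/\chi(\theta,v)$, so that
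$\lim Y_k\ge\chi(\theta,v)/\bar h$. Since $\log Y\le Y/2$, in both cases
\[
\liminf_k\min\{Z_k,k\}\ge
\max\Big\{\log\chi(\theta,v),\ \frac{\chi(\theta,v)}{2\bar h}-1\Big\}.
\]
Under either hypothesis, the right side has expectation at least
$\vartheta(\theta)+4\Delta$. Fatou's lemma and the continuity of $\vartheta$
give a contradiction. This proves the claim, and we set $\eps_R=1/k$.

Next, for each $\xi$, the Hessian $\nabla^2f(\cdot,\xi)$ is uniformly continuous
on compact sets. Since $\eta_t\to0$, dominated convergence shows that for all
large $t$,
\[
E_t\ell(A_t)\le\vartheta(\theta_t)+\Delta
\quad\text{whenever }|\theta_t|\le R\text{ and }\|H_t\|\le\bar h .
\]
By Lemma~\ref{lem:psi},
\[
U_{t+1}-U_t\le X_t:=\ell(A_t)-\min\{Z(H_t,g_t),k\}+\kappa(D_{t+1}-D_t).
\]
Let $t$ be large and $|\theta_t|\le R$. By \eqref{eq:D2}, the last term has
conditional mean at most $\Delta-\kappa D_t/2$. There are three cases.
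\begin{itemize}
\item If $\|H_t\|>\bar h$, then
$E_tX_t\le\bar\ell+\Delta-\kappa\bar h/2=-\Delta$.
\item If $\|H_t\|\le\bar h$ and $I_t=0$, then
$E_tX_t\le\Delta-3\Delta+\Delta=-\Delta$, by \eqref{eq:claim}.
\item In the remaining case, $I_t=1$ and $E_tX_t\le\bar\ell+\Delta$.
\end{itemize}
Thus $E_tX_t\le-\Delta+(\bar\ell+2\Delta)I_t$. By \eqref{eq:D1},
$|X_t|\le CD_t$. Hence \eqref{eq:sum} and (M2) give
$\sum_{j<t}(X_j-E_jX_j)=o(t)$ on $\cB$. On the event in the lemma, it follows
that
\[
0\le U_t\le-\Delta t+(\bar\ell+2\Delta)\sum_{j<t}I_j+o(t).
\]
So we can take $p_R=\Delta/(\bar\ell+2\Delta)$.
\end{proof}

\textit{Convergence.} Consider the event $\{\limsup|\theta_t|<R\}$, where $R$ is
an integer. Since $\eta_t$ is nonincreasing and not summable,
Lemma~\ref{lem:dens} and summation by parts give $\sum\eta_tI_t=\infty$. On the
other hand, \eqref{eq:diss} gives $\sum\eta_tI_t|\nabla F(\theta_t)|^2<\infty$.
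Hence $\liminf|\nabla F(\theta_t)|=0$. Since $V_t$ converges and
$2mV_t\le|\nabla F(\theta_t)|^2$, we get $V_t\to0$, that is, $\theta_t\to\ts$.
These events exhaust $\cB$.

\textit{Rate.} Now Lemma~\ref{lem:dens} applies with $R=|\ts|+1$, almost surely
on $\cB$. Let $\eta_t=c/t$ with $c\ge c_0:=1/(m\eps_Rp_R)$, and put
$a=2m\eps_Rc$, so that $ap_R\ge2$. By \eqref{eq:V},
\[
E_tV_{t+1}\le(1-aI_t/t)V_t+C\eta_t^2D_t^2(1+V_t).
\]
Fix $\lambda\in(0,1)$, and define predictable weights by
\[
\Lambda_{t_0}=t_0^\lambda,\qquad
\Lambda_{t+1}=\min\{(t+1)^\lambda,\ (1+aI_t/t)\Lambda_t\}.
\]
Then
\[
E_t[\Lambda_{t+1}V_{t+1}]\le[1+C(1+a)\eta_t^2D_t^2]\,\Lambda_tV_t
+C(t+1)^\lambda\eta_t^2D_t^2 .
\]
By \eqref{eq:sum} and Theorem~\ref{thm:RS}, $\Lambda_tV_t$ is bounded on $\cB$.

It remains to bound $\Lambda_t$ from below. Lemma~\ref{lem:dens} and summation
by parts give $\sum_{j=r}^{t-1}I_j/j\ge(p_R/2)\log(t/r)-C_1$ for all $r\le t$,
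where $C_1$ is random and finite. Let $r\le t$ be the last time at which
$\Lambda_r=r^\lambda$. Since $\log(1+x)\ge x-x^2/2$ for $x\ge0$, there is a
finite random $C_2$ such that
\[
\Lambda_t=r^\lambda\prod_{j=r}^{t-1}(1+aI_j/j)\ge r^\lambda(t/r)/C_2
\ge t^\lambda/C_2 .
\]
Thus $V_t=O(t^{-\lambda})$ for every $\lambda<1$, which gives the stated rate.
\qed

\subsubsection{Proof of Theorem \ref{thm:batch}}

We verify (E2) for the batched problem. Fix $(\theta,v)\in\cP$. Let $\bar g$ be
the average of $b$ independent copies of $g(\theta)$, and let $\chi$ and
$\vartheta$ refer to the batch.

Let $\bar g'$ be an independent copy of $\bar g$. Then
$v\T(\bar g-\bar g')=b^{-1}\sum_iX_i$, where the $X_i$ are independent and
symmetric, and $E|X_i|\ge\sigma_-$ by Jensen's inequality. Khintchine's
inequality \cite{Szarek76} states that $E|\sum\pm x_i|\ge(\sum x_i^2/2)^{1/2}$
for independent uniform signs. Hence
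\[
E|v\T\bar g|\ge\frac1{2b}E\Big|\sum_iX_i\Big|
\ge\frac1{\sqrt8\,b}E\Big(\sum_iX_i^2\Big)^{1/2}\ge\frac{\sigma_-}{\sqrt{8b}} .
\]
Also $E|v\T\bar g|\ge|\nabla F|$, and $\sigma_-\le\sigma_+$. Consequently
\[
E|\bar g|^2=|\nabla F|^2+\sigma_+^2/b
\le9(\sigma_+/\sigma_-)^2(E|v\T\bar g|)^2 .
\]
Since $\log\chi\ge\cos^2\angle(\bar g,v)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:near}
E\log\chi\ge\frac{(E|v\T\bar g|)^2}{E|\bar g|^2}\ge\frac{\sigma_-^2}{9\sigma_+^2}.
\end{equation}
This lower bound does not depend on $b$. In contrast,
$\ell(A)\le\|A-I\|_F^2/m$ yields
\begin{equation}\label{eq:vartheta}
\vartheta(\theta)\le\frac1m\Big(\|\nabla^2F(\theta)-I\|_F^2
+\frac{\sigma_H^2(\theta)}b\Big).
\end{equation}
If $F$ is quadratic, the first term vanishes, and \eqref{eq:b0} implies (E2).

In general, $\sigma_-$ and $\sigma_+$ are continuous, and they are positive by
(N1). Also $\sigma_H^2\le dL^2$ and $\nabla^2F(\ts)=I$. So \eqref{eq:near} and
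\eqref{eq:vartheta} provide a radius $r>0$ such that, for all large $b$, the
inequality in (E2) holds whenever $|\theta-\ts|\le r$.

For $|\theta-\ts|>r$, use
$\sin\angle(\bar g,v)\le|\bar g-\nabla F|/|\nabla F|$ and Jensen's inequality to
get
\[
E\log\chi\ge\log\frac{b|\nabla F(\theta)|^2}{\sigma_+^2(\theta)}
\ge\log\frac{bm^2r^2}{C(1+r^2)} .
\]
For large $b$ this exceeds $L+1/m\ge\vartheta(\theta)$. \qed

\subsubsection{Proof of Theorem \ref{thm:low}}

The hypothesis is preserved by averaging independent copies, so we may take
$b=1$. For $(\theta,v)\in\cP$, the ball in the hypothesis is centered on the
line $\R v$. It therefore contains a small cylinder around this line on which
$|g|$ is bounded below. We have $\chi=|g|^2/|g_\perp|^2$, where $g_\perp$ is the
component orthogonal to $v$. If $d=1$, then $\chi=\infty$. If $d-1\in\{1,2\}$,
then $|g_\perp|^{-2}$ is not integrable near $0\in\R^{d-1}$. In each case (E1)
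holds. \qed

\subsubsection{Proof of Theorem \ref{thm:sharp}}

Let $n=d-1\ge3$. Write $\theta=(x,w)\in\R^n\times\R$, and let $e$ be the last
coordinate vector. Fix a smooth function $\varrho$ that vanishes for
$|\theta|\le1$ and equals $|\theta|$ for $|\theta|\ge2$. Define
\begin{equation}\label{eq:ex}
f(\theta,\xi)=\tfrac12|\theta|^2+(a\T x)\,w+\zeta\T\theta
+\varrho(\theta)\,\bar\zeta\T\theta .
\end{equation}
Here $a,\zeta,\bar\zeta$ are independent, $a$ is uniform on
$\{0,\pm e_1/4\}\subset\R^n$, and $\zeta=(\zeta',\zeta_d)$ is a centered Gaussian
vector with covariance $\mathrm{diag}(I_n,\sigma^2)$. The vector $\bar\zeta$ is
uniform on a centered ball, so small that the Hessian of the last term has norm
at most $1/4$.

For a unit vector $v$, the density of $v\T g(\theta)$ is at most
$C/[\sigma(1+|\theta|)]$, with $C$ depending only on $d$. For $|\theta|\le2$
this is due to $\zeta$. For $|\theta|>2$ it is due to the term
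$|\theta|(I+\theta\theta\T/|\theta|^2)\bar\zeta$ in the gradient. This gives
(N2), and also $\sigma_-\ge\sigma(1+|\theta|)/C$. Since
$\sigma_+\le C(1+|\theta|)$ and $\sigma_H^2\le d$, Items 1 and 2 follow.

For Item 3, replace the batch loss $f$ by $bf(\cdot/\sqrt b)$, which only
rescales $\theta_t$. On the unit ball, the new loss is given by the first three
terms of \eqref{eq:ex}, with the same law for $\zeta$. The vector $a$ is now a
batch average. It is symmetric, has $|a|\le1/4$ and $E|a|^2=1/(24b)$, and still
has atoms at $0$ and $\pm e_1/4$. Put
\[
\nu=\frac{E|a|^2}{10n},\qquad\delta=c_1\sqrt\nu,
\]
where $c_1>0$ is small and depends only on $d$. Take $c_d=c_1^2/(240n)$, so that
the hypothesis of Item 3 says $\sigma\le\delta$.

\paragraph{Coordinates for the matrix.}
Define $\beta>0$ and $u\in\R^n$ by $Be=\beta(u,1)$, and let $G$ be the upper
left $n\times n$ block of $H$. With $T=[\,I_n,\ -u\,]$, block inversion gives
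\[
H=T\T GT+ee\T/\beta .
\]
For one step of the quadratic problem, define
\begin{gather*}
q=e\T g=w+a\T x+\zeta_d,\qquad h=Tg=\mu+\zeta',\qquad\mu=x+wa-qu,\\
z=Gh,\qquad\zh=z/|z|,\qquad Q=g\T Hg=h\T Gh+q^2/\beta,\\
\alpha=a\T\zh,\qquad\eps=-u\T\zh+\frac q{\beta|z|},\qquad
\rho=1+2\alpha\eps+\eps^2 .
\end{gather*}
Then $s=-\eta|z|(\zh,\eps)$ and $y=-\eta|z|(\zh+\eps a,\ \alpha+\eps)$. Set
\[
\phi=\frac{(\alpha+\eps)^2}\rho,\qquad
\pi=\frac{(\alpha+\eps)(\zh+\eps a)}\rho,\qquad
k=\zh+\eps a-(\alpha+\eps)u .
\]
A subscript $+$ denotes the next iterate. Compute $e\T B_+e$ and $TB_+e$ from
\eqref{eq:B}, and the upper left block of \eqref{eq:H}. This gives
\begin{align}
\beta_+&=\beta+\phi-q^2/Q,\label{eq:beta}\\
\beta_+(u_+-u)&=J:=\pi-\phi u-qh/Q,\label{eq:u}\\
G_+&=(I-\zh k\T/\rho)\,G\,(I-k\zh\T/\rho)+(1+\phi/\beta)\,\zh\zh\T/\rho .
\label{eq:G}
\end{align}
Note that $0\le\phi<1$ and $\rho\ge\frac34(1+\eps^2)$. In particular, as
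functions of $\eps\in\R$, both $\phi$ and $\pi$ are uniformly bounded, as are
their first two derivatives.

Let $\mathcal S_N$ be the open set of states such that $\nu N/2<\beta<2N$, and
$|u|$, $\|G-I\|_F$ and $|\theta-\delta e|$ are all less than $N^{-1/2}$.

\begin{lemma}\label{lem:lock}
Suppose that the state at time $N$ lies in $\mathcal S_N$. With probability
tending to one as $N\to\infty$, uniformly over such states, $|\theta_t|\le2\delta$
for all $t\ge N$, and $\theta_t$ converges to a point of norm at least
$\delta/2$.
\end{lemma}

\begin{proof}
Since $2\delta<1$, it is enough to treat the quadratic problem. Choose
$\lambda\in(0,2\gamma-1)$ with $\lambda\max\{2,1/c\}\le\nu/4$. Let $\tau$ be the
first time $t\ge N$ at which one of the following fails:
\begin{equation}\label{eq:region}
\nu t/4\le\beta_t\le2t,\qquad|u_t|\le t^{-\lambda/2},\qquad
\|G_t-I\|_F\le\tfrac12,\qquad|\theta_t|\le2\delta .
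\end{equation}
All one-step estimates below are for $t<\tau$ and $N$ large. All processes are
stopped at $\tau$, and suprema include the time $\tau$. Constants $C$ depend
only on $d$, while constants $C'$ may depend on anything except $N$, $t$ and the
state. A random variable is called \textit{negligible} if it tends to zero in
probability as $N\to\infty$, uniformly over $\mathcal S_N$.

\textit{Step 0: Gaussian estimates.} Given $(a,\zeta_d)$, the vector $h$ has law
$N(\mu,I_n)$. Since $n\ge3$, its conditional moment of order $-5/2$ is bounded
uniformly in $\mu$. This is where $d\ge4$ is needed. Thus $\Xi=q^2/|h|^2$
satisfies
\begin{equation}\label{eq:Xi}
E_t\Xi\le C\delta^2,\quad E_t\Xi^{5/4}\le C,\quad q^2/Q\le2\Xi,\quad
|\eps+u\T\zh|\le C'\sqrt\Xi/t .
\end{equation}
With $G$ fixed and $h\sim N(\mu,I_n)$, define
\[
\Phi(\mu)=E[\zh\zh\T],\qquad\Psi(\mu)=E[h/(h\T Gh)].
\]
The function $\Phi$ is even and $\Psi$ is odd. Differentiating the Gaussian
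density shows that the first two derivatives of $\Phi$, and the first derivative
of $\Psi$, are bounded by $C$. Since the spectrum of $G$ lies in $[1/2,3/2]$, we
have $\Phi(0)\succeq I/(9n)$. Also $E_t(|\mu|\mid a)\le C\delta$. So, for $c_1$
small,
\begin{equation}\label{eq:exc}
E_t(\zh\zh\T\mid a)\succeq I/(10n),\qquad E_t\alpha^2\ge\nu .
\end{equation}

\textit{Step 1: growth of $\beta$.} Since $\phi=\alpha^2+O(|\eps|)$,
\eqref{eq:beta} gives
\[
E_t\beta_+-\beta\ge\nu-C\delta^2-C|u|-C'/t\ge\nu/2 .
\]
Hence $\beta_t\ge\nu t/2+M_t$ for $t\le\tau$, where $M$ is a martingale. By
\eqref{eq:Xi}, its increments have bounded moments of order $5/4$. By (M3),
$\sup_t|M_t|/t$ is negligible. Also $\beta_+\le\beta+1$. So, with probability
tending to one, the first condition in \eqref{eq:region} holds up to and
including time $\tau$.

\textit{Step 2: the variables $u$ and $x$.} Let $S_t=\beta_t|u_t|^2$ if
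$\beta_t\ge\nu t/4$, and $S_t=0$ otherwise. Then
\begin{equation}\label{eq:S}
S_+\le(\beta+\phi)|u|^2+2u\T J+\frac{4|J|^2}{\nu t}
=S-\phi|u|^2+2u\T\pi-\frac{2q\,u\T h}Q+\frac{4|J|^2}{\nu t}.
\end{equation}
If $\beta_+\ge\nu(t+1)/4$, this follows from \eqref{eq:beta} and \eqref{eq:u}.
Otherwise $S_+=0$, while the middle expression is nonnegative because
$\beta\ge\nu t/4$. By \eqref{eq:Xi}, $E_t|J|^2\le C$.

Expand $\pi=\alpha\zh+\eps[\alpha a+(1-2\alpha^2)\zh]+O(\eps^2)$, and replace
$\eps$ by $-u\T\zh$ using \eqref{eq:Xi}. The term linear in $\eps$ then
contributes at most
\[
\tfrac12|\alpha|\,|u|\,|u\T\zh|-\tfrac74(u\T\zh)^2\le\alpha^2|u|^2/28
\]
to $2u\T\pi$. Therefore
\begin{equation}\label{eq:pi}
-\phi|u|^2+2u\T\pi\le-\tfrac{27}{28}\alpha^2|u|^2+2\alpha\,u\T\zh
+C|u|^3+C'(1+\Xi)/t .
\end{equation}

Two terms that are linear in $u$ remain, and both nearly cancel by symmetry.
First, $E_t[\alpha\zh]=E_t[\Phi(\mu)a]$ and $E_t[\Phi(wa)a]=0$. The derivative
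of $\Phi$ vanishes at zero, so
$\|\Phi(\mu)-\Phi(wa)\|\le C(|\mu|+|wa|)\,|x-qu|$. Hence
\[
|E_t[\alpha\zh]|\le C\delta(|x|+\delta|u|).
\]
Second, $Q\ge\sqrt2\,|h||q|/\sqrt\beta$ implies that
$|qh/Q-qh/(h\T Gh)|\le C\,\Xi/\sqrt\beta$. Since
$E_t[(w+\zeta_d)\Psi(wa)]=0$, we can write
\[
E_t[q\Psi(\mu)]=E_t[(a\T x)\Psi(\mu)]+E_t[(w+\zeta_d)(\Psi(\mu)-\Psi(wa))].
\]
The Lipschitz bound for $\Psi$, together with $\Psi(0)=0$, now gives
\[
|E_t[qh/Q]|\le C\delta(|x|+\delta|u|)+C\delta^2/\sqrt\beta .
\]
Substitute these bounds and \eqref{eq:pi} into \eqref{eq:S}, and use
\eqref{eq:exc} and $2|u|/\sqrt\beta\le|u|^2+1/\beta$. For $c_1$ small and $N$
large,
\[
E_tS_+\le S-\tfrac34\nu|u|^2+C\delta|u||x|+C'/t .
\]
Next, $x_+=x-\eta_tz$ and $E_tz=G(x-wu)$. Thus
\[
E_t|x_+|^2\le|x|^2-\eta_t|x|^2+6\delta\eta_t|u||x|+C\eta_t^2 .
\]

We combine the last two inequalities by setting
\[
W_t=|x_t|^2+\eta_tS_t,\qquad\Gamma_t=\eta_t(|x_t|^2+|u_t|^2).
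\]
For $c_1$ small, $(C+6)\delta|u||x|\le|x|^2/2+\nu|u|^2/4$. Since
$\eta_{t+1}\le\eta_t$ and $t\eta_t\ge c$, we obtain
\[
E_tW_{t+1}\le W_t-\tfrac\nu2\Gamma_t+C'\eta_t^2,\qquad
W_t\le\max\{2,1/c\}\,t\,\Gamma_t .
\]
By the choice of $\lambda$,
\[
E_t[(t+1)^\lambda W_{t+1}]\le t^\lambda W_t-\tfrac\nu4\Gamma_t
+C'(t+1)^\lambda\eta_t^2 .
\]
The last term is summable, and
$N^\lambda W_N\le N^{\lambda-1}+2cN^{\lambda-\gamma}\to0$. By (M1), both
$\sup_{t\le\tau}t^\lambda W_t$ and $\sum_{t<\tau}\Gamma_t$ are negligible. On
the event of Step 1, $|u_t|^2\le4W_t/(c\nu)$ for $t\le\tau$. This takes care of
the second condition in \eqref{eq:region}.

\textit{Step 3: the block $G$.} With $\Pi=I-\zh\zh\T$, \eqref{eq:G} gives
\[
G_+-I=\Pi(G-I)\Pi+O(\min\{1,|\eps|\}+|u|+1/\beta).
\]
Let $p=4/\lambda$. By \eqref{eq:region} and \eqref{eq:Xi}, the conditional $p$th
moment of the error term is at most $C't^{-2}$. Next,
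$\|\Pi(G-I)\Pi\|_F^2\le\|G-I\|_F^2-|(G-I)\zh|^2$, so \eqref{eq:exc} yields
\[
E_t\|\Pi(G-I)\Pi\|_F^p\le\big(1-\tfrac1{10n}\big)\|G-I\|_F^p .
\]
Using $(r_1+r_2)^p\le(1+\frac1{10n})r_1^p+C'r_2^p$, we get
$E_t\|G_+-I\|_F^p\le\|G-I\|_F^p+C't^{-2}$. By (M1),
$\sup_{t\le\tau}\|G_t-I\|_F$ is negligible.

\textit{Step 4: the norm of $\theta$.} We have
$|\theta_+|^2-|\theta|^2=-2\eta_t\theta\T Hg+\eta_t^2|Hg|^2$, and
\[
E_t[\theta\T Hg]=\theta\T H\theta=(x-wu)\T G(x-wu)+w^2/\beta .
\]
So the increment of $|\theta|^2$ has conditional mean at most
$C\Gamma_t+C'\eta_t^2$ in absolute value, and conditional variance at most
$C\eta_t^2$. By Step 2 and Doob's inequality, the stopped process $|\theta_t|^2$
converges, and its largest deviation from $\delta^2$ is negligible.

Together, Steps 1--4 show that, with probability tending to one, $\tau=\infty$,
$x_t\to0$, and $|\theta_t|$ has a limit that is at least $\delta/2$. Moreover,
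$s_t\to0$ on this event, because $E\sum_{t<\tau}|s_t|^2<\infty$. Hence the sign
of $w_t$ is eventually constant, and $\theta_t$ converges.
\end{proof}

\paragraph{Reaching $\mathcal S_N$.}
It remains to show that, for large $N$, the state at time $N$ lies in
$\mathcal S_N$ with positive probability. Since $g_{t_0}$ has a positive
density, $|\theta_{t_0+1}-\delta e|<N^{-1/2}/2$ with positive probability. Given
any such state, we exhibit values of $(a,\zeta)$, with $a\in\{0,\pm e_1/4\}$,
that lead to $\mathcal S_N$. This suffices, because these values of $a$ are
atoms, $\zeta$ has full support, and the update is continuous wherever $g\ne0$.

By choosing $\zeta$, we can prescribe $g$, or equivalently $s$. For the
quadratic problem, the update of $H$ depends only on $a$ and the direction of
$s$. We take all steps so short that their total length is below $N^{-1/2}/2$.

First take $a=0$ for $d$ steps, with $s$ along the $d$ coordinate axes in turn.
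Each such step replaces $H-I$ by $(I-\sh\sh\T)(H-I)(I-\sh\sh\T)$. So afterwards
$H=I$, that is, $\beta=1$, $u=0$ and $G=I$.

From then on, take $g$ to be a positive multiple of $e_1$, and $a=\alpha e_1$
with $\alpha=\pm1/4$ and $\alpha u_1\le0$. By induction, $u=u_1e_1$ and $G$ is
diagonal, so that $q=0$, $\zh=e_1$, $\eps=-u_1$ and $k=\rho e_1$. Equations
\eqref{eq:beta}--\eqref{eq:G} become
\[
\beta_+=\beta+\phi,\qquad\beta_+u_{1,+}=(\beta_+-1)u_1+\alpha,\qquad
G_+=\mathrm{diag}\big((1+\phi/\beta)/\rho,\,1,\dots,1\big).
\]
Since $|\alpha+\eps|\ge1/4$, we have $1/16\le\phi<1$. The terms $(\beta_+-1)u_1$
and $\alpha$ have opposite signs, and $0\le\beta_+-1\le\beta$. So
$\beta|u|\le1/4$ at all times. Consequently, at time $N$,
\[
(N-t_0-d-1)/16\le\beta\le N,\qquad|u|=O(1/N),\qquad\|G-I\|_F=O(1/N).
\]
Since $\nu/2<1/16$, this state lies in $\mathcal S_N$ for large $N$.
Lemma~\ref{lem:lock} now gives Item 3. \qed

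\section{Conclusions}

In this paper, we have shown that online BFGS can find the exact minimizer of a
strongly convex expected loss without regularization, damping, limited memory or
growing batches. Nondegenerate gradient noise removes the large eigenvalues of
$H_t$. It also restores $H_t$ along the true gradient, as long as the noise in
the curvature does not outweigh this effect. Batching reduces the curvature
noise while leaving a fixed lower bound on the restoring effect, and so a fixed
batch size suffices. For noise with a positive continuous density, batching is
unnecessary in dimension at most three, and can be necessary in every higher
dimension.

Some questions remain. Under (N1) alone, we have proved boundedness only with
probability $1-O(\sum\eta_t^2)$, and we do not know whether it holds almost
surely. The constant $c_0$ comes from a compactness argument and is not
explicit. Finally, we have not determined the best dependence of the batch size
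on the dimension.

\end{document}
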